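# A Trichotomy for the Direction in Assumption B in Separable Banach Spaces and Applications in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** [**Purposes**] Separation theorems via Assumption B need a direction $q$, which is usually taken from a generalized interior of the ordering cone $K$. We determine how far such a choice extends to nonconvex sets, for closed convex cones and closed improvement sets with nonempty interior in separable Banach spaces. [**Methods**] Improvement sets are constructed around a family of mutually incomparable segments and are studied by descriptive set theory. [**Findings**] If $\operatorname{ri}K=\varnothing$, every coanalytic set $A\subset K\setminus\{0\}$ with $\mathbf R_{++}A+K\subset A$ is the set of all admissible directions of such an improvement set. An admissible direction can always be chosen in a Borel way if and only if $K-K$ has finite codimension and $\operatorname{ri}K\ne\varnothing$. Finite codimension alone gives a measurable choice. In infinite codimension, the validity of Assumption B for some direction of the space is $\boldsymbol\Sigma^1_2$-complete, and the existence of measurable choices is independent of ZFC. [**Conclusions**] The relative algebraic interior of $K$ supplies a direction that works whenever some direction of $K$ does. If this interior is empty, no countable set of directions has that property.

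**Keywords:** Assumption B; nonconvex separation theorems; improvement sets; generalized interiors; measurable selection; vector optimization

The Gerstewitz functional of a set $E$ and a direction $q$ is a basic tool of nonlinear scalarization [1-2]. It describes both the closure and the interior of $E$ when $\operatorname{cl}E+\mathbf R_{++}q\subset\operatorname{int}E$. Flores-Bazán and Hernández [3] called this condition Assumption B. Algebraic versions of the theory were developed by Gutiérrez et al. [4] and Weidner [5], and a full account is given in [6].

Zhao, Zhu and Wang [7] obtained separation theorems via Assumption B with generalized interiors, aiming at ordering cones $K$ without interior. For free disposal sets $E$, they read the direction off the cone. Their Corollaries 1 and 3 take $q\in\operatorname{icr}K$ or $q\in\operatorname{ri}K$ and require $E\subset K$. Their Corollary 6 takes $q\in\operatorname{qi}K$, and so reaches cones such as $l^p_+$, but it requires $E$ to be convex.

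It is natural to ask whether some rule for choosing $q$ survives for nonconvex $E$. We grant the rule two advantages: it may depend on $E$, and a suitable direction is promised to exist. In the works above, the direction is part of the data or comes from a sufficient condition. To our knowledge, neither the possible sets of directions nor the difficulty of choosing one has been determined.

In this paper, we first show that for cones with empty relative interior, the set of directions inside the cone is subject only to the obvious restrictions (Theorem 1). We then prove the following classification of all closed convex cones in separable Banach spaces (Theorems 2–5). It concerns closed improvement sets with nonempty interior, and directions ranging over the whole space.

| Type of $K$ | Sets satisfying Assumption B | Choice of a direction |
|---|---|---|
| I: $\operatorname{codim}(K-K)<\infty$, $\operatorname{ri}K\neq\varnothing$ | coanalytic | Borel |
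| II: $\operatorname{codim}(K-K)<\infty$, $\operatorname{ri}K=\varnothing$ | universally measurable, neither analytic nor coanalytic | measurable, not always Borel |
| III: $\operatorname{codim}(K-K)=\infty$ | $\boldsymbol\Sigma^1_2$-complete | not always Borel; measurability independent of ZFC |

## 1 Preliminaries

Let $Y$ be a real separable Banach space and $K\subset Y$ a closed convex cone with dual cone $K^*$. The symbols icr, ri, qi, qri and vcl are used as in [7]. In particular, ri is the interior in the closed affine hull. Codimension is algebraic, and the types are those of the table.

Solid cones and all cones in $\mathbf R^n$ are of type I. The cones $l^p_+$ and $L^p_+[0,1]$, $1\le p<\infty$, are of type II. The cone of nonnegative nonincreasing sequences in $l^2$ has a dense proper span, so it is of type III by Lemma 1(ii) below.

Let $\mathcal E(K)$ be the class of closed sets $E$ with $E+K=E$, $0\notin E$ and $\operatorname{int}E\ne\varnothing$. For $E\in\mathcal E(K)$, put
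$$B(E)=\{q\in Y\mid E+\mathbf R_{++}q\subset\operatorname{int}E\},\qquad R(E)=\{r\in Y\mid E+\mathbf R_+r\subset E\}.$$
The elements of $B(E)$ are called *admissible directions*. Thus
$$\mathcal B(K)=\{E\in\mathcal E(K)\mid B(E)\ne\varnothing\}$$
consists of the sets that satisfy Assumption B for some $q$. Since $\operatorname{ri}E=\operatorname{int}E$, this is also Assumption B via relative interior. The version via relative algebraic interior is treated in Remark 3.

Let $\mathbf N=\{0,1,\dots\}$ and $\Omega=\mathbf N^{\mathbf N}$. For $\alpha\in\Omega$, its initial segment of length $k$ is $\alpha|k$. For a finite sequence $s$, we denote its length by $|s|$, the set of its infinite extensions by $[s]$, and its extension by one term $n$ by $sn$. Its extensions by infinitely many zeros and by infinitely many ones are $s\bar0$ and $s\bar1$.

The letter $Z$ denotes a nonempty Polish space. A family $(E_z)_{z\in Z}$ of closed sets is *Borel* if $\{z\mid E_z\cap U\ne\varnothing\}$ is Borel for each open $U$. This corresponds to the Effros Borel structure, which we use on $\mathcal E(K)$. A set is $\boldsymbol\Sigma^1_2$ if it is a projection of a coanalytic set, and $\boldsymbol\Delta^1_2$ if it and its complement are $\boldsymbol\Sigma^1_2$. A $\boldsymbol\Sigma^1_2$ set is *complete* if each $\boldsymbol\Sigma^1_2$ subset of $\Omega$ is its preimage under a Borel map.

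For a subset $S$ of a product of two Polish spaces, a *selector* assigns to each $z$ in the first projection a point of the section $S_z$. We use the following facts from [8].

- **(F1)** (Kuratowski–Ryll-Nardzewski) A Borel family of nonempty closed sets has a sequence of Borel selectors whose values are dense in each set.
- **(F2)** (Arsenin–Kunugui, Lusin–Novikov) A Borel set with $\sigma$-compact sections has a Borel projection and a Borel selector. If the sections are countable, it is a countable union of graphs of Borel maps with Borel domains.
- **(F3)** (Lusin, Jankov–von Neumann) Analytic and coanalytic sets are universally measurable. Given a Borel set $S$ and a Borel probability on the first factor, $S$ has a Borel selector on a Borel subset of its projection that has the same measure as the projection.
- **(F4)** (Novikov) Some closed subset of $\Omega\times\Omega$ has all sections nonempty and has no Borel selector.
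- **(F5)** (Kondô) Every coanalytic set has a selector with coanalytic graph.

The next two lemmas are standard in substance. Lemma 1(i) is the Krein–Šmulian decomposition theorem, and Lemma 2 is close to the description of compactly epi-Lipschitzian convex sets in [9].

**Lemma 1** Let $C\subset Y$ be a closed convex cone and $L=C-C$.

(i) If $L$ is closed, there is $M>0$ such that for each $v\in L$ some $c\in C$ satisfies $c-v\in C$ and $\|c\|\le M\|v\|$.

(ii) If $L$ has finite codimension, it is closed.

(iii) If $L$ has infinite codimension, then for each finite dimensional subspace $F$ and each $\eta>0$ there is $g\in Y^*$ with $\|g\|=1$, $g|_F=0$ and $|g(c)|\le\eta\|c\|$ for all $c\in C$.

**Proof** Give $L$ the norm $|v|=\inf\{\|c\|+\|c'\|\mid v=c-c',\ c,c'\in C\}$. It dominates $\|v\|$. It is complete, because $C$ is closed and hence absolutely convergent series converge. The open mapping theorem gives (i). Applied to the sum map $L\oplus F\to Y$, where $F$ is an algebraic complement of $L$, it gives (ii).

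In (iii), the sum map $L\oplus F\to Y$ is not onto, so its adjoint is not bounded below. Hence there are unit functionals $g_n$ whose restrictions to $(L,|\cdot|)$ and to $F$ tend to zero in norm. Subtract from $g_n$ a norm preserving extension of $g_n|_F$, normalize, and take $n$ large. ∎

**Lemma 2** If $K$ is of type II or III, then $K^*$ contains a weak* null sequence $(g_n)$ of unit functionals. If $\operatorname{ri}K=\varnothing$, one can also require $\|g_n|_{K-K}\|\ge1/2$.

**Proof** Put $X=\operatorname{cl}(K-K)$. If $\operatorname{ri}K\ne\varnothing$, then $X=K-K$ has infinite codimension. Take $g_n$ of norm one vanishing on $X$ and on the first $n$ terms of a dense sequence of $Y$.

Let $\operatorname{ri}K=\varnothing$. Take $(c_i)$ dense in $\{c\in K\mid\|c\|\le1\}$ and put $a=\sum2^{-i}c_i$. There are $a_n\in X\setminus K$ with $a_n\to a$. Separation in $X$ and extension give $g_n'\in K^*$ with $\|g'_n\|=\|g'_n|_X\|=1$ and $g_n'(a_n)<0$. Then
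$$0\le2^{-i}g_n'(c_i)\le g_n'(a)\le\|a-a_n\|,$$
so $g_n'\to0$ pointwise on $X$. A subsequence converges weak* to some $g'$ vanishing on $X$. Along it, $1\le\|g_n'-g'\|\le2$, and we normalize $g_n'-g'$. ∎

**Lemma 3** For $E\in\mathcal E(K)$, the set $R(E)$ is a closed convex cone containing $K$, and
$$B(E)\subset R(E)\setminus\{0\},\qquad \mathbf R_{++}B(E)+R(E)\subset B(E).\tag{1}$$
For a Borel family in $\mathcal E(K)$, the relation $r\in R(E_z)$ is Borel and the relation $q\in B(E_z)$ is coanalytic. Moreover, $\mathcal E(K)$ is a standard Borel space.

**Proof** The first assertions follow from $\operatorname{int}E+R(E)\subset\operatorname{int}E$ and the fact that a nonempty proper closed set is not open.

For any Borel family of nonempty closed sets, $d(y,E_z)$ is Borel in $z$ and continuous in $y$. So the relation $y\in E_z$ is Borel. The relation $y\in\operatorname{int}E_z$ is Borel too, since inclusion of an open ball in $E_z$ can be tested on a countable dense set.

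With selectors $e_i$ from (F1), $r\in R(E_z)$ means that $e_i(z)+tr\in E_z$ for all $i$ and all rational $t>0$. The relation $q\in B(E_z)$ is obtained from a Borel relation by universal quantification over $Y\times\mathbf R_{++}$. The same observations show that $\mathcal E(K)$ is Borel in the standard Borel space of closed subsets of $Y$. ∎

## 2 Improvement sets with prescribed directions

In this section, we construct sets whose admissible directions are given in advance. The first step attaches given vectors $h_\alpha$ to base points $b_\alpha$, so that no end point dominates the base point of another vector. Put $\eta_k=2^{-k-4}$.

**Lemma 4** Let $K$ be of type II or III, and let $h:\Omega\to Y$ satisfy $\operatorname{diam}h([s])\le\eta_{|s|}$ for all $s\ne\varnothing$. There is a continuous $b:\Omega\to Y$ with $\|b_\alpha\|\le2$ such that
$$d(b_\alpha+h_\alpha-b_\beta,K)\ge2^{-k-2}\quad\text{whenever }\alpha|k\ne\beta|k.\tag{2}$$

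**Proof** Take $(g_n)$ from Lemma 2 and unit vectors $x_n$ with $g_n(x_n)\ge3/4$. For each nonempty finite sequence $s$, we choose a unit functional $g_s\in K^*$ and a vector $u_s$ with
$$\|u_s\|\le2,\quad g_s(u_s)\ge\tfrac12,\quad |g_s(h_{s\bar0})|\le\eta_{|s|},\quad |g_s(u_t)|\le\eta_{|s|}\ \ (t\ne s).$$

Enumerate these sequences and suppose that the finitely many $t$ preceding $s$ have been treated. There is an infinite $I\subset\mathbf N$ on which each sequence $n\mapsto g_t(x_n)$ varies by at most $\eta_{|t|}$. Fix $m\in I$. Take $n\in I$ so large that $|g_n(x_m)|\le1/4$, and that $|g_n|\le\eta_{|s|}$ at $h_{s\bar0}$ and at all earlier $u_t$. Then $g_s=g_n$ and $u_s=x_n-x_m$ are as required.

Put $b_\alpha=-\sum_{k\ge1}2^{-k}u_{\alpha|k}$. If $s=\alpha|k\ne\beta|k$, then
$$g_s(b_\alpha)\le-2^{-k-1}+\eta_k,\qquad g_s(h_\alpha)\le2\eta_k,\qquad -g_s(b_\beta)\le\eta_k.$$
The sum is at most $-2^{-k-2}$. Since $g_s\ge0$ on $K$ and $\|g_s\|=1$, (2) follows. ∎

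**Theorem 1** Let $K$ be of type II or III and not a linear subspace. Let $A\subset Z\times Y$ be coanalytic, with
$$A_z\subset K\setminus\{0\},\qquad\mathbf R_{++}A_z+K\subset A_z\qquad(z\in Z).\tag{3}$$
Then there is a Borel family $(E_z)$ in $\mathcal E(K)$ such that $E_z=\operatorname{cl}\operatorname{int}E_z$ and $B(E_z)=A_z$ for every $z$.

**Proof** *Step 1: the forbidden directions.* The set
$$H=\{(z,v)\mid\|v\|\le1,\ v\notin A_z\}$$
is analytic and contains $Z\times\{0\}$. Put $\Omega'=\{2,3,\dots\}^{\mathbf N}$. There is a continuous map $(\zeta,h):\Omega\to H$ that sends $\Omega'$ onto $H$ and satisfies the hypothesis of Lemma 4.

Indeed, start from any continuous surjection $(\zeta',h'):\Omega\to H$, and add $\|h'_\alpha-h'_\beta\|$ to the usual metric of $\Omega$. The new metric is complete and gives the same topology. Repeated countable covering by nonempty closed subsets gives a continuous surjection $\Omega\to\Omega$ that sends each $[s]$, $s\ne\varnothing$, into a set of new diameter at most $\eta_{|s|}$. Precompose $(\zeta',h')$ with this surjection, and then with the coordinatewise map $n\mapsto\max\{n-2,0\}$.

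Take $b$ from Lemma 4. Let $T_z$ consist of the finite sequences $s$ with all terms at least $2$ such that $z\in\operatorname{cl}\zeta([s])$. It contains $\varnothing$ and is closed under initial segments. By continuity, $\alpha\in\Omega'$ has all its initial segments in $T_z$ if and only if $\zeta_\alpha=z$. Define
$$P_z=\operatorname{cl}\bigcup_{s\in T_z}(b_{s\bar1}+K),\qquad Q_z=\operatorname{cl}\bigcup_{s\in T_z}(b_{s\bar0}+h_{s\bar0}-K).$$
Then $P_z+K=P_z$ and $Q_z-K=Q_z$.

*Step 2: comparable points of $P_z$ and $Q_z$.* Suppose that $y\in P_z$, $y'\in Q_z$ and $y'-y\in K$. Take any representations
$$y=\lim(b_{\beta_n}+c_n),\qquad y'=\lim(b_{\alpha_n}+h_{\alpha_n}-c_n'),$$
where $\beta_n=t_n\bar1$, $\alpha_n=s_n\bar0$, $s_n,t_n\in T_z$ and $c_n,c_n'\in K$. Then
$$d(b_{\alpha_n}+h_{\alpha_n}-b_{\beta_m},K)\to0\qquad(n,m\to\infty).$$
By (2), for each $k$ we have $\alpha_n|k=\beta_m|k$ for all large $n,m$. This common segment contains no zero, so it is an initial segment of $s_n$ and belongs to $T_z$. Hence both sequences converge to the same $\alpha\in\Omega'$. Since $K$ is closed,
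$$\zeta_\alpha=z,\qquad y\in b_\alpha+K,\qquad y'\in b_\alpha+h_\alpha-K.\tag{4}$$

We obtain three properties.

(a) *$P_z\setminus Q_z$ is dense in $P_z$, and $Q_z\setminus P_z$ is dense in $Q_z$.* Apply the preceding argument with $y=y'$. Constant sequences $s\bar1$ or $s\bar0$ do not converge to a point of $\Omega'$. So for $s\in T_z$, the set $b_{s\bar1}+K$ misses $Q_z$, and $b_{s\bar0}+h_{s\bar0}-K$ misses $P_z$.

(b) *$(P_z+A_z)\cap Q_z=\varnothing$.* If $y'-y\in A_z$, then (3) and (4) give $h_\alpha\in A_z$. This contradicts $(z,h_\alpha)\in H$.

(c) *If $(z,v)\in H$, there is $y\in P_z$ with $y+v\in Q_z$.* Choose $\alpha\in\Omega'$ with $(\zeta_\alpha,h_\alpha)=(z,v)$. Taking limits along $s=\alpha|k$ gives $b_\alpha\in P_z$ and $b_\alpha+v\in Q_z$.

*Step 3: the set.* Let $\ell=\sum_{i\ge1}2^{-i}\ell_i$, where $(\ell_i)$ is weak* dense in $\{g\in K^*\mid\|g\|\le1\}$. Then $\ell\in K^*$, $\|\ell\|\le1$, and $\ell>0$ on $K\setminus(-K)$. By (3), $A_z\subset K\setminus(-K)$. We use a monotone Urysohn-type function, in the spirit of Nachbin [10]:
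$$\Phi_z(y)=\exp(\ell(y))\,d(y,Q_z)-d(y,P_z),\qquad G_z=\{y\mid\Phi_z(y)\ge0\}.$$
Adding an element of $K$ to $y$ does not decrease $d(y,Q_z)$ and does not increase $d(y,P_z)$. Hence $G_z$ is closed and
$$G_z+K=G_z,\qquad P_z\subset G_z,\qquad G_z\cap Q_z=P_z\cap Q_z.$$
The exponential factor gives the strict inequality
$$y\in G_z,\quad c\in K\setminus(-K),\quad y+c\notin Q_z\quad\Longrightarrow\quad\Phi_z(y+c)>0.\tag{5}$$

Let $q\in A_z$ and $y\in G_z$. If $y+q\in Q_z$, then $y\in Q_z\cap G_z\subset P_z$, contrary to (b). So (5) yields $y+q\in\operatorname{int}G_z$. By (3), it follows that $G_z+\mathbf R_{++}q\subset\operatorname{int}G_z$.

Conversely, let $q\notin A_z$. Then $(z,tq)\in H$ for some $t>0$. By (c), there is $y\in G_z$ with $y+tq\in Q_z$. Since $Q_z\setminus P_z$ misses $G_z$, property (a) shows that $Q_z$ misses $\operatorname{int}G_z$. Thus $G_z+\mathbf R_{++}q\not\subset\operatorname{int}G_z$.

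*Step 4: dependence on $z$.* Fix $c_0\in K$ with $\ell(c_0)=3$. By (5), each $y\in G_z\setminus Q_z$ is a limit of points $y+tc_0$ at which $\Phi_z>0$. By (a), each $y\in G_z\cap Q_z$ is a limit of points of $P_z\setminus Q_z$, where again $\Phi_z>0$. Therefore
$$G_z=\operatorname{cl}\{\Phi_z>0\}=\operatorname{cl}\operatorname{int}G_z.$$
Each set $\{z\mid s\in T_z\}$ is closed, so $\Phi_z(y)$ is Borel in $z$. An open set $U$ meets $G_z$ exactly when $\Phi_z>0$ somewhere on a fixed countable dense subset of $U$. Hence $(G_z)$ is a Borel family.

Finally, $d(-c_0,Q_z)\le3$ and $\ell\ge-2$ on $P_z$, so $\Phi_z(-c_0)\le3\exp(-3)-1<0$. The translates $E_z=G_z+c_0$ omit $0$ and have all the required properties. ∎

**Corollary 1** Let $K$ be as in Theorem 1; this holds in particular if $\operatorname{ri}K=\varnothing$. A set $A\subset K$ equals $B(E)$ for some $E\in\mathcal E(K)$ if and only if $A$ is coanalytic, $0\notin A$ and $\mathbf R_{++}A+K\subset A$.

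**Proof** Apply Lemma 3 and Theorem 1 with a one-point space $Z$. ∎

**Corollary 2** (i) If $a\in\operatorname{icr}K$, then $a\in B(E)$ for every $E\in\mathcal E(K)$ with $B(E)\cap K\ne\varnothing$.

(ii) If $\operatorname{icr}K=\varnothing$, then for each countable $\Gamma\subset Y$ there is $E\in\mathcal E(K)$ with
$$\varnothing\ne B(E)\subset\operatorname{qri}K,\qquad B(E)\cap\Gamma=\varnothing.$$

**Proof** A point $a\in K$ belongs to $\operatorname{icr}K$ exactly when $a\in\mathbf R_{++}c+K$ for every $c\in K$. So (i) follows from (1).

For (ii), let $a\in K$ be a convergent combination, with positive coefficients, of all elements of $\Gamma\cap K$ (with $a=0$ if there are none). Choose $c\in K$ with $a\notin\mathbf R_{++}c+K$. We have $\operatorname{qri}K\ne\varnothing$ by separability [11], and $\operatorname{qri}K+K\subset\operatorname{qri}K$. After adding a point of $\operatorname{qri}K$ to $c$, we may therefore assume that $c\in\operatorname{qri}K$.

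The set $A=\bigcup_{m\ge1}(c/m+K)$ is an $F_\sigma$ subset of $\operatorname{qri}K$. It omits $a$, and hence omits $0$ and $\Gamma$. Apply Corollary 1. ∎

**Example 1** Let $K=l^p_+$, $1\le p<\infty$. There is $E\in\mathcal E(K)$ with
$$B(E)=\{q\in l^p_+\mid\inf_{n\ge1}n^2q_n>0\}.$$
Assumption B holds for $q=(n^{-2})$ and fails for $q=(4^{-n})$, although both lie in $\operatorname{qi}K$.

**Remark 1** If $E\in\mathcal E(K)$ is convex, then $\operatorname{qi}E=\operatorname{int}E$, and the proof of Corollary 6 in [7] gives $\operatorname{qi}K\subset B(E)$. Corollary 2(ii) shows that convexity cannot be dropped here. This remains so if Assumption B is known to hold in some quasi interior direction and countably many trials are allowed.

## 3 Choice of directions in finite codimension

In this section, the direction may depend on the set, and $K-K$ has finite codimension.

**Theorem 2** If $K$ is of type I, there is a Borel map $q:\mathcal E(K)\to Y$ with $q(E)\in B(E)$ for all $E\in\mathcal B(K)$. Consequently, $\mathcal B(K)$ is coanalytic.

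**Proof** Take $a\in\operatorname{ri}K$ and a finite dimensional complement $F$ of $K-K$. Put $Y_0=F+\mathbf Ra$. For $v\in K-K$ and large $m$, we have $ma-v\in K$. Hence $y+K$ meets $Y_0$ for every $y\in Y$. By (1), every nonempty $B(E)$ meets $Y_0$.

The compact sets $\{r\in R(E)\cap Y_0\mid\|r\|\le1\}$ form a Borel family, by Lemma 3 and (F2). Take dense Borel selectors $c_i(E)$ and put $q(E)=\sum2^{-i}c_i(E)$.

Let $r\in B(E)\cap Y_0$. As $Y_0$ is finite dimensional, $r$ is a finite linear combination of the $c_i(E)$. Thus $q(E)-\tau r\in R(E)$ for small $\tau>0$, and (1) gives $q(E)\in B(E)$. Finally, $\mathcal B(K)=\{E\mid q(E)\in B(E)\}$ is coanalytic by Lemma 3. ∎

For cones of type II, Theorem 1 shows that the relation $q\in B(E_z)$ need not be analytic, so the usual measurable selection theorems do not apply. We use instead that a summable sequence of corrections has a small upper bound in the order. The exhaustion argument below is modelled on the classical proof that Kolmogorov's $R$-sets are measurable; see [12] for these sets.

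**Theorem 3** Let $K-K$ have finite codimension. Let $(E_z)_{z\in Z}$ be a Borel family in $\mathcal E(K)$ and $\mu$ a Borel probability on $Z$. There are a Borel set $Z_0$ and a Borel map $q:Z_0\to Y$ such that $q(z)\in B(E_z)$ on $Z_0$, and $B(E_z)=\varnothing$ for $\mu$-almost every $z\notin Z_0$. In particular, $\mathcal B(K)$ is universally measurable.

**Proof** Write $R_z=R(E_z)$. The space $R_z-R_z$ contains $K-K$, so it is closed by Lemma 1(ii). Let $M(z)$ be a constant for $R_z$ as in Lemma 1(i). No measurability of $M$ will be needed.

By Lemma 3, there is a continuous surjection
$$(\zeta,h):\Omega\to\{(z,v)\mid v\notin B(E_z)\}.$$
Say that $v$ *escapes $s$ at $z$* if no $\alpha\in[s]$ satisfies both $\zeta_\alpha=z$ and $h_\alpha\in v+R_z$. For fixed $z$, the following hold.

- If $v$ escapes $s$, so does each point of $v+R_z$.
- If $v$ escapes $sn$ for all $n$, it escapes $s$.
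- By (1), $v$ escapes $\varnothing$ if and only if $v\in B(E_z)$.

Fix numbers $\varepsilon_s>0$ with $\sum_s\varepsilon_s<\infty$. Let $\rho_s$ be the sum of $\varepsilon_t$ over all proper finite extensions $t$ of $s$, so that
$$\rho_s=\sum_n(\varepsilon_{sn}+\rho_{sn}).$$
Let $\mathcal V$ be a countable base of open balls in $Y$. For $V\in\mathcal V$, call a Borel set $W\subset Z$ *$(s,V)$-good* if there are Borel maps $y,k:W\to Y$ such that, for every $z\in W$,
$$y(z)\in V\cap R_z,\quad k(z)\in R_z,\quad\|k(z)\|\le(M(z)+1)\rho_s,\quad y(z)+k(z)\text{ escapes }s\text{ at }z.\tag{6}$$
The empty set is good, and countable unions of good sets are good. So there is an $(s,V)$-good set $W(s,V)$ of maximal measure. It contains every $(s,V)$-good set up to a null set. Fix maps as in (6) on each $W(s,V)$.

We claim that, for almost every $z$ and all $(s,V)$, each of the following conditions implies $z\in W(s,V)$.

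(a) $V\cap R_z\ne\varnothing$, and every point of $V$ escapes $s$ at $z$.

(b) There is $y\in V\cap R_z$ such that, for each $n$, some $V_n\in\mathcal V$ lies in the closed ball of radius $\varepsilon_{sn}$ about $y$ and satisfies $z\in W(sn,V_n)$.

As there are countably many pairs $(s,V)$, it suffices to show that the set of $z$ satisfying each condition is good up to a null set. Condition (a) defines the intersection of an analytic and a coanalytic set. Select $y(z)\in V\cap R_z$ by (F3) and take $k=0$.

The requirement on $(z,y)$ in (b) is Borel. After discarding a null set, (F3) gives a Borel witness $y(z)$. Let $V_n(z)$ be the first suitable ball in a fixed enumeration of $\mathcal V$. Let $y_n(z)$ and $k_n(z)$ be the values of the maps fixed on $W(sn,V_n(z))$; they are Borel in $z$. The Borel set
$$\{(z,r)\mid r\in R_z,\ r-(y_n(z)-y(z))\in R_z\}$$
has in each section a point of norm at most $M(z)\varepsilon_{sn}$. The infimum of $\|r\|$ over the section is $\mu$-measurable, since its strict sublevel sets are analytic. It is therefore Borel outside a null set. Outside a further null set, (F3) gives a Borel selector $r_n$ whose norm exceeds this infimum by less than $\varepsilon_{sn}$. Put
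$$k(z)=\sum_n\bigl(r_n(z)+k_n(z)\bigr).$$
Then $k(z)\in R_z$ and $\|k(z)\|\le(M(z)+1)\rho_s$. For each $n$,
$$y(z)+k(z)\in y_n(z)+k_n(z)+R_z.$$
So $y(z)+k(z)$ escapes every $sn$, and hence $s$. This proves the claim.

Now fix $z$ for which the claim holds, and suppose that $v\in B(E_z)$. Call $s$ *settled* if $z\in W(s,V)$ for arbitrarily small balls $V\in\mathcal V$ containing $v$. By (b) with $y=v$, the sequence $s$ is settled if all $sn$ are.

If $\varnothing$ were not settled, there would thus be $\alpha\in\Omega$ with no settled initial segment. Since $v$ escapes $\varnothing$, either $\zeta_\alpha\ne z$ or $h_\alpha-v\notin R_z$. The maps $\zeta,h$ are continuous and $R_z$ is closed. Hence, for some $j$, all points near $v$ escape $\alpha|j$. By (a), $\alpha|j$ is settled, a contradiction.

Therefore $z\in Z_0:=\bigcup_VW(\varnothing,V)$. On $Z_0$, put $q=y+k$, using the first set $W(\varnothing,V)$ that contains the point. For the last assertion, take $Z=\mathcal E(K)$ with a Polish topology generating its Borel sets. ∎

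The next theorem shows that the null set cannot be removed. It codes a sequence of integers by a sequence that dominates it. This device was used for subsets of Baire space by Todorčević and Vidnyánszky [13].

**Theorem 4** Let $K$ be of type II. There is a Borel family $(E_z)_{z\in\Omega}$ with $\varnothing\ne B(E_z)\subset K$ for all $z$, such that no Borel map $q$ satisfies $q(z)\in B(E_z)$ for all $z$. Moreover, $\mathcal B(K)$ is neither analytic nor coanalytic.

**Proof** Take $(g_n)$ from Lemma 2 with $\|g_n|_{K-K}\|\ge1/2$. By Lemma 1, there is a bounded sequence $c_n\in K$ with $g_n(c_n)\ge1$. For a closed set $S\subset\Omega\times\Omega$, consider the closed set
$$S'=\Bigl\{(z,q,m,\alpha)\Bigm|(z,\alpha)\in S,\ q\in K,\ m\in\mathbf N,\ m\sup_{n\ge\alpha(k)}g_n(q)\ge2^{-k}\text{ for all }k\Bigr\}.$$
Since $g_n(q)\to0$, fixing $(z,q,m)$ bounds each $\alpha(k)$. So the section of $S'$ over $(z,q)$ is $\sigma$-compact. By (F2), the projection $A$ of $S'$ to the pairs $(z,q)$ is Borel, and there is a Borel map $\sigma$ on $A$ with $\sigma(z,q)\in S_z$.

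The set $A$ satisfies (3), because $g_n\in K^*$. If $\alpha\in S_z$, then $\sum_k2^{-k}c_{\alpha(k)}\in A_z$. Hence $A_z\ne\varnothing$ exactly when $S_z\ne\varnothing$. Let $(E_z)$ be given by Theorem 1.

Take $S$ from (F4). A Borel choice $q(z)\in B(E_z)$ would give the Borel selector $\sigma(z,q(z))$ of $S$, which is impossible.

Next, take $S$ whose projection is not coanalytic. This projection is a Borel preimage of $\mathcal B(K)$, so $\mathcal B(K)$ is not coanalytic. Finally, apply Theorem 1 to $W\times(K\setminus(-K))$, where $W\subset\Omega$ is coanalytic and not analytic. It follows that $\mathcal B(K)$ is not analytic. ∎

## 4 Choice of directions in infinite codimension

In this section, we show that the hypothesis of Theorem 3 cannot be weakened in ZFC. We enlarge $K$ by a cone of measures and use the fact that a finite measure has only countably many atoms.

**Lemma 5** Let $K$ be of type III. There are a closed convex cone $C\supset K$ of type III and a continuous map $x\mapsto w_x$ from $\{0,1\}^{\mathbf N}$ into $C$ such that
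$$X(q)=\{x\mid q\in\mathbf R_{++}w_x+C\}$$
is countable for each $q\in C$ and is empty for $q=0$. In particular, $\operatorname{icr}C=\varnothing$.

**Proof** Here $s,t$ range over finite binary sequences, including $\varnothing$. We first choose $g_s\in Y^*$ and $u_s\in Y$ with
$$\|g_s\|=1,\quad\|u_s\|\le4,\quad g_s(u_t)=\delta_{st},\quad|g_s(c)|\le\tfrac1{16}8^{-|s|}\|c\|\ \ (c\in K).\tag{7}$$
We proceed by Mazur's method. Suppose that finitely many pairs $(g_t,u_t)$ have been chosen, and let $G$ be the span of these $g_t$. Take a finite dimensional subspace $F$ that contains these $u_t$ and satisfies $\|g|_F\|\ge\|g\|/2$ for all $g\in G$. Lemma 1(iii) gives a unit functional $g_s$ that vanishes on $F$ and satisfies the last inequality of (7). For $g\in G$,
$$\|g_s-g\|\ge\max\{\|g\|/2,\ 1-\|g\|\}\ge1/3.$$
Hence $g_s$ has norm at least $1/3$ on the common kernel of the earlier $g_t$. Choose $u_s$ in that kernel with $g_s(u_s)=1$ and $\|u_s\|\le4$.

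Put $w_x=\sum_{j\ge0}2^{-j}u_{x|j}$. For a finite signed Borel measure $\nu$ on $\{0,1\}^{\mathbf N}$, put
$$w_\nu=\int w_x\,d\nu(x)=\sum_s2^{-|s|}\nu([s])u_s.$$
Then $\|w_\nu\|\le8\|\nu\|$ and $g_s(w_\nu)=2^{-|s|}\nu([s])$. Define $C=K+\{w_\nu\mid\nu\ge0\}$.

If $q=c+w_\nu$ with $c\in K$ and $\nu\ge0$, then
$$\|\nu\|=g_\varnothing(q-c)\le\|q\|+\tfrac1{16}(\|q\|+8\|\nu\|),$$
so $\|\nu\|\le3\|q\|$. Bounded sequences of positive measures have weak* convergent subsequences. The series for $w_\nu$ shows that $w_\nu$ converges in norm along them. Therefore $C$ is closed.

If $\nu$ is signed and $w_\nu\in K-K$, then (7) gives $|\nu([s])|=O(4^{-|s|})$. For each large $j$, a given cylinder is a disjoint union of at most $2^j$ cylinders of length $j$. So $\nu$ vanishes on cylinders, and $\nu=0$.

Consequently, an equality $c+w_\nu=\tau w_x+c'+w_{\nu'}$, with $c,c'\in K$, $\nu,\nu'\ge0$ and $\tau>0$, forces $\nu=\tau\delta_x+\nu'$. Thus $X(c+w_\nu)$ consists of atoms of $\nu$, which proves the assertions on $X$. A point $q\in\operatorname{icr}C$ would have $X(q)=\{0,1\}^{\mathbf N}$, so there is none.

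Finally, each $v\in C-C$ satisfies $|g_s(v)|=O(2^{-|s|})$. Hence the vectors $\sum_j(3/4)^ju_{x|j}$, $x\in\{0,1\}^{\mathbf N}$, are linearly independent modulo $C-C$. So $C$ is of type III. ∎

**Theorem 5** Let $K$ be of type III.

(i) $\mathcal B(K)$ is $\boldsymbol\Sigma^1_2$-complete.

(ii) Some Borel family in $\mathcal B(K)$ admits no Borel choice of admissible directions.

(iii) Every Borel family $(E_z)_{z\in[0,1]}$ in $\mathcal B(K)$ admits a Lebesgue measurable choice $q(z)\in B(E_z)$ if and only if every $\boldsymbol\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.

**Proof** Take $C$ and $X$ from Lemma 5. The relation $x\in X(q)$ means that $q-w_x/m\in C$ for some integer $m\ge1$. It is Borel and has countable sections. By (F2), it is the union of the graphs of Borel maps $x_i$, $i\in\mathbf N$, with Borel domains. For a coanalytic set $S\subset Z\times\{0,1\}^{\mathbf N}$, the set
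$$A(S)=\{(z,q)\in Z\times C\mid X(q)\cap S_z\ne\varnothing\}=\bigcup_i\{(z,q)\mid q\in\operatorname{dom}x_i,\ (z,x_i(q))\in S\}$$
is therefore coanalytic. It satisfies (3) for the cone $C$, and $w_x\in A(S)_z$ whenever $x\in S_z$. Theorem 1 gives a Borel family in $\mathcal E(C)\subset\mathcal E(K)$ with
$$B(E_z)=A(S)_z,\qquad E_z\in\mathcal B(K)\iff S_z\ne\varnothing.\tag{8}$$

We first prove (i). By Lemma 3, $\mathcal B(K)$ is $\boldsymbol\Sigma^1_2$. Every $\boldsymbol\Sigma^1_2$ subset of $\Omega$ is the projection of a coanalytic $S\subset\Omega\times\{0,1\}^{\mathbf N}$, and (8) is the required reduction.

For (ii), embed $\Omega$ in $\{0,1\}^{\mathbf N}$. By (F4), there is a Borel $S$ with nonempty sections and no Borel selector. Suppose that $q(z)\in B(E_z)$ is Borel. Taking the first $i$ with $x_i(q(z))\in S_z$ gives a Borel selector of $S$, a contradiction.

For (iii), assume first that $\boldsymbol\Delta^1_2$ sets are measurable. By Lemma 3 and (F5), there is a choice $q:[0,1]\to Y$ with coanalytic graph. The preimages under $q$ of an open set and of its complement are both $\boldsymbol\Sigma^1_2$. Thus $q$ is measurable.

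Conversely, assume that measurable choices exist, and let $W\subset[0,1]$ be $\boldsymbol\Delta^1_2$. Write $W$ and its complement as the projections of coanalytic sets $S^0$ and $S^1$. Apply (8) to $S=S^0\cup S^1$. All $E_z$ lie in $\mathcal B(K)$, so there is a measurable choice $q$. Then
$$W=\{z\mid(z,q(z))\in A(S^0)\}.$$
This is the preimage of a universally measurable set under a Lebesgue measurable map. Hence $W$ is measurable. ∎

**Corollary 3** The statement "every Borel family in $\mathcal B(K)$ indexed by $[0,1]$ has a Lebesgue measurable choice of admissible directions" fails for every cone of type III under the axiom of constructibility. It holds for every cone of type III under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Thus, if ZFC is consistent, it does not decide the statement.

**Proof** Under the first hypothesis there is a nonmeasurable $\boldsymbol\Delta^1_2$ set (Gödel; see [14]). Under the second, all $\boldsymbol\Sigma^1_2$ sets are measurable [15]. Apply Theorem 5(iii). ∎

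**Remark 2** Assumption B allows any nonzero $q\in Y$. The directions in Theorem 5 lie in $C$ and need not lie in $K$. By Corollary 2(i), this is unavoidable when $\operatorname{icr}K\ne\varnothing$. If $C$ itself is the ordering cone, the same proof gives Theorem 5 with the directions required to lie in the cone.

**Remark 3** Theorems 2–5 also hold for Assumption B via relative algebraic interior. For $E\in\mathcal E(K)$, we have $\operatorname{vcl}E=E$ and $\operatorname{aff}E=Y$. Put
$$B_a(E)=\{q\mid E+\mathbf R_{++}q\subset\operatorname{icr}E\}\supset B(E).$$
The inclusions (1) hold for $B_a$. Here $0\notin B_a(E)$, since otherwise a line through $0$ would meet $E$ in a nonempty proper clopen subset. The relation $q\in B_a(E_z)$ is coanalytic, since it needs only one more universal quantifier, over directions of lines. The proofs of Theorems 2 and 3 use nothing else about $B(E)$.

For Theorems 4 and 5, it suffices to check that $B_a(E_z)=A_z$ in Theorem 1 whenever $\operatorname{icr}K=\varnothing$. This condition holds for the cone of Lemma 5. It holds for cones of type II by Lemma 1(ii) and Baire's theorem.

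Let $\|q\|\le1$ and $q\notin A_z$. Take $\alpha$ as in property (c), so that $b_\alpha\in G_z$ and $y'=b_\alpha+q\in Q_z$. Choose $c\in K$ with $q-\tau c\notin K$ for all $\tau>0$. If $y=y'-\tau c$ belonged to $G_z$, it would belong to $G_z\cap Q_z\subset P_z$. Step 2, with $\alpha_n=(\alpha|n)\bar0$, would then give $y\in b_\alpha+K$, a contradiction. Hence $b_\alpha+q\notin\operatorname{icr}G_z$, and $q\notin B_a(E_z)$.

## 5 Applications in vector optimization

Let $E\in\mathcal E(K)$ and $f:D\to Y$. We study the problem
$$(\mathrm{VOP})\qquad\min f(x),\quad x\in D.$$
A point $\bar x\in D$ is weakly efficient if $f(D)\cap(f(\bar x)-\operatorname{int}E)=\varnothing$. For $q\ne0$, let $\varphi_{q,E}(y)=\inf\{t\in\mathbf R\mid y\in tq-E\}$, and consider the test
$$\varphi_{q,E}(f(x)-f(\bar x))\ge0\quad\text{for all }x\in D.\tag{9}$$
When $\varepsilon=\varphi_{q,E}(0)$ is finite, (9) is the $\varepsilon$-minimality used in Theorems 5 and 6 of [7]. Call $q$ *exact for $E$* if (9) is equivalent to weak efficiency of $\bar x$ in every problem (VOP).

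The next statement is a reformulation of known properties of $\varphi_{q,E}$ [2-3]. It shows that the obstacles above belong to the scalarization itself and cannot be avoided by weakening Assumption B.

**Proposition 1** For $E\in\mathcal E(K)$ and $q\ne0$, the following are equivalent:

(i) $q\in B(E)$;

(ii) $q$ is exact for $E$;

(iii) the weakly efficient solution $\bar x=0$ of the problem with $D=Y\setminus(-\operatorname{int}E)$ and $f(x)=x$ satisfies (9).

**Proof** Under (i), we have $\{\varphi_{q,E}<0\}=-\operatorname{int}E$ by [3]; see Theorem 1 in [7]. This gives (ii), and (ii) implies (iii). Assume (iii), and let $e\in E$ and $t>0$. Since $\varphi_{q,E}(-e-tq)\le-t<0$, the point $-e-tq$ is not in $D$. Thus $e+tq\in\operatorname{int}E$. ∎

**Corollary 4** Let $\operatorname{icr}K=\varnothing$ and let $\Gamma\subset Y\setminus\{0\}$ be countable. There are $E\in\mathcal E(K)$ and a weakly efficient solution of a problem with closed image that fails (9) for every $q\in\Gamma$, although some $q\in\operatorname{qri}K$ is exact for $E$.

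**Proof** Combine Corollary 2(ii) with Proposition 1. ∎

**Corollary 5** Consider Borel families $(E_z)$ in $\mathcal E(K)$ in which every set has an exact direction.

(i) Every such family has a Borel choice of exact directions if and only if $K$ is of type I.

(ii) If $K-K$ has finite codimension, every such family has a $\mu$-measurable choice for each Borel probability $\mu$. Under the axiom of constructibility, the converse holds as well.

**Proof** By Proposition 1, the exact directions are the admissible ones. Part (i) follows from Theorems 2, 4 and 5(ii). Part (ii) follows from Theorem 3, with an arbitrary choice on the remaining null set, and from Corollary 3. ∎

**Remark 4** We have not described the possible sets $B(E)$ for cones of type I, nor found the exact descriptive class of $\mathcal B(K)$ for cones of type II.

## References

[1] GERTH C, WEIDNER P. Nonconvex separation theorems and some applications in vector optimization[J]. Journal of Optimization Theory and Applications, 1990, 67(2): 297-320.

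[2] GÖPFERT A, RIAHI H, TAMMER C, et al. Variational methods in partially ordered spaces[M]. New York: Springer, 2003.

[3] FLORES-BAZÁN F, HERNÁNDEZ E. A unified vector optimization problem: complete scalarizations and applications[J]. Optimization, 2011, 60(12): 1399-1419.

[4] GUTIÉRREZ C, NOVO V, RÓDENAS-PEDREGOSA J L, et al. Nonconvex separation functional in linear spaces with applications to vector equilibria[J]. SIAM Journal on Optimization, 2016, 26(4): 2677-2695.

[5] WEIDNER P. Functions with uniform sublevel sets and scalarization in linear spaces[EB/OL]. arXiv:1608.04091, 2016.

[6] TAMMER C, WEIDNER P. Scalarization and separation by translation invariant functions[M]. Cham: Springer, 2020.

[7] ZHAO K Q, ZHU Q, WANG D G. Nonconvex separation theorems via Assumption B and applications in vector optimization[J]. Journal of Chongqing Normal University (Natural Science), 2018(3): 1-8. DOI:10.11721/cqnuj20180302.

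[8] KECHRIS A S. Classical descriptive set theory[M]. New York: Springer, 1995.

[9] BORWEIN J M, LUCET Y, MORDUKHOVICH B S. Compactly epi-Lipschitzian convex sets and functions in normed spaces[J]. Journal of Convex Analysis, 2000, 7(2): 375-393.

[10] NACHBIN L. Topology and order[M]. Princeton: Van Nostrand, 1965.

[11] BORWEIN J M, LEWIS A S. Partially finite convex programming, Part I: quasi relative interiors and duality theory[J]. Mathematical Programming, 1992, 57(1): 15-48.

[12] BURGESS J P. Classical hierarchies from a modern standpoint, Part II: R-sets[J]. Fundamenta Mathematicae, 1983, 115: 97-105.

[13] TODORČEVIĆ S, VIDNYÁNSZKY Z. A complexity problem for Borel graphs[J]. Inventiones Mathematicae, 2021, 226: 225-249.

[14] JECH T. Set theory[M]. 3rd ed. Berlin: Springer, 2003.

[15] MARTIN D A, SOLOVAY R M. Internal Cohen extensions[J]. Annals of Mathematical Logic, 1970, 2(2): 143-178.
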